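# An information bound for tests of independence based on empirical moments of fractional Brownian paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst, Viens and Yan test the independence of two fractional Brownian paths by comparing Yule's empirical correlation at two sampling frequencies. We determine, up to logarithmic factors, how much can be gained from more frequencies, other subsamples, or arbitrary deterministic weights.

Let two fractional Brownian motions with a common Hurst parameter $H\in(0,1)$ and correlation $r$ be sampled in $[0,1]$ at times at least $1/n$ apart. For $K$ linearly independent deterministic weight vectors, record exactly the weighted sums of the two paths, of their squares and of their product. We prove that the Fisher information about $r$ in these sums lies between that of $K$ and that of $C_HK(\log n)^4$ independent normal pairs. The upper bound applies in particular to any $K$ weighted Pearson correlations of the paths. An explicit design shows that one logarithm is necessary.

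Consequently, detecting a correlation $n^{-\gamma}$, $0<\gamma<1/2$, from such sums takes $n^{2\gamma+o(1)}$ weight vectors. The empirical correlations at all the frequencies dividing $n$, even together with their continuous-time limit, have asymptotically trivial power against every such correlation.

**Keywords:** Yule's nonsense correlation, fractional Brownian motion, Fisher information, second Wiener chaos, detection boundary

**Mathematics Subject Classification:** 60G22, 60H07, 62B10, 62F03, 62H20

## 1 Introduction

Given a pair of paths $X=(X_1,X_2)^{\mathrm T}$, sampling times $t_i$, and nonnegative weights $w_i$ with sum one, the weighted Pearson correlation is
$$
\rho_w=\frac{\sum_i w_i(X_1(t_i)-\bar X_1)(X_2(t_i)-\bar X_2)}{\sqrt{\sum_i w_i(X_1(t_i)-\bar X_1)^2}\sqrt{\sum_i w_i(X_2(t_i)-\bar X_2)^2}},\qquad \bar X_j=\sum_i w_iX_j(t_i).
$$
Equal weights on the grid of mesh $1/n$ give the usual empirical correlation $\rho_n$, whose limit we denote by $\rho$. Yule [16] found that $\rho_n$ remains widely dispersed for independent random walks. The variance of $\rho$ for Brownian paths was computed in [6].

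Ernst, Viens and Yan [7] showed that, for fractional Brownian motion (fBm) with $H\ge1/2$, the difference $\rho_n-\rho$ is of order $1/n$ and has conditionally Gaussian fluctuations. They derived tests of independence from $\rho_n-\rho$ and $\rho_n-\rho_{2n}$, and suggested that the fast rate might lead to high power. A stated motivation is that these tests use the levels of the paths and avoid their increments.

Two later papers assess particular statistics of this kind for Brownian motion. Boguslavskaya [2] shows that the two-sided five per cent test comparing two resolutions has limiting power below five per cent, and that rejecting for small changes does better. Pillai [14] computes the Fisher information in $\rho$ alone, which is about $3.54$ at independence. These results leave open whether a better combination of empirical correlations could be efficient. Counting dimensions does not settle this: for two white noises, one empirical covariance matrix retains all the information in $n$ observations.

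We show that for fBm no such combination is efficient unless it has nearly as many terms as there are observations. Each weight vector is worth at most a polylogarithmic number of independent pairs. The weights may have either sign and arbitrarily different magnitudes, and the statistics may be known to infinite precision.

The proof represents the score as the conditional expectation of a Gaussian divergence. This device is standard; see [3], and the work of Gloter and Gobet [8], who found that consecutive local means of a diffusion carry the same asymptotic information as point samples. For arbitrary weights the Malliavin matrix can be singular or extremely ill conditioned. We repair it by conditioning on suitable linear forms, an idea that underlies the regularity lemmas for Gaussian polynomials in [4, 5, 9, 10]. Here all linear combinations of the statistics must be controlled at once, using a number of forms nearly linear in $K$. We obtain this from a log-determinant potential. We also use bases of maximal volume, known as Auerbach bases or barycentric spanners [1].

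The rest of this section states the results and their consequences for testing. Section 2 proves an information bound for Gaussian vectors that satisfy a trace inequality. Section 3 proves that inequality for fBm and completes the proofs.

### 1.1 Notation and main results

Throughout, $n\ge3$, $p\le n$ and $|r|<1$. Let $x_1,\dots,x_p\in\mathbb R^2$ be jointly Gaussian and centered, with
$$
\mathbf E\,x_ix_j^{\mathrm T}=\mathsf R_{ij}\Sigma_r,\qquad \Sigma_r=\begin{pmatrix}1&r\\ r&1\end{pmatrix},
$$
where $\mathsf R$ is a known positive definite matrix. Our main example is $x_i=X(t_i)$, where $X$ is a pair of fBms with Hurst parameter $H$ and correlation $r$, and
$$
0=t_0<t_1<\dots<t_p\le1,\qquad t_i-t_{i-1}\ge 1/n. \tag{1.1}
$$

A *design* is a deterministic subspace $\mathcal W\subset\mathbb R^p$ of dimension $K\ge1$. Put $\Phi(x)=(x,\tfrac12xx^{\mathrm T})$. The *moments* of the design are
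$$
T=\Big(\sum_{i=1}^p w_i\Phi(x_i)\Big)_{w\text{ in a basis of }\mathcal W}.
$$
They determine $\rho_w$ for every probability vector $w\in\mathcal W$.

If $S_r$ is the score of the full sample, the Fisher information in $T$ is $\mathcal I(r)=\mathbf E(\mathbf E[S_r\mid T])^2$. One $\mathcal N(0,\Sigma_r)$ pair has information $\mathcal I_1(r)=(1+r^2)/(1-r^2)^2$. We define the *effective sample size* as
$$
N_{\rm eff}=\mathcal I(r)/\mathcal I_1(r).
$$
The full sample has effective size $p$.

**Theorem 1.1.** *Let $H\in(0,1)$, and sample the pair of fBms at times satisfying (1.1). For every design of dimension $K$ and every $|r|<1$,*
$$
K\le N_{\rm eff}\le C_H\,K\log(2K)\,(\log n)^3,
$$
*where $C_H$ depends on $H$ only.*

The logarithms cannot all be removed.

**Theorem 1.2.** *Let $H\in(0,1)$, $t_i=i/n$ for $1\le i\le n$, and $3\le K\le n$. There is a design of dimension $K$ such that, for every $|r|<1$,*
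$$
N_{\rm eff}\ge C_H^{-1}K\log(2n/K).
$$

We deduce Theorem 1.1 from a statement about general covariances. Write $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, and put $Q_w=\mathsf R^{1/2}\operatorname{diag}(w)\mathsf R^{1/2}$.

**Theorem 1.3.** *Let $a,\Theta\ge1$, and suppose that the eigenvalues of $\mathsf R$ lie in $[n^{-a},n^a]$. Suppose also that*
$$
(\operatorname{tr}\Pi Q_w\Pi)^2\le\Theta\,(m+1)\,\|\Pi Q_w\Pi\|_{\rm HS}^2 \tag{1.2}
$$
*for all $w\in\mathcal W$, all $m\ge0$, and all orthogonal projections $\Pi$ of corank $m$. Then*
$$
K\le N_{\rm eff}\le C_a\,\Theta\,K\log(2K)\,(\log n)^2 .
$$

**Remark 1.4.** It matters that products are taken at equal times. For Brownian motion on a regular grid, the sums $\sum x_ix_i^{\mathrm T}$ and $\sum x_ix_{i-1}^{\mathrm T}$, together with the endpoint, determine the empirical second moments of the increments. These are sufficient for $r$. We do not treat weights chosen from the data, and we do not determine the best power of the logarithm in Theorem 1.1.

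### 1.2 Continuous version of the results

The statistics of [7] also involve integrals of the paths. For a set $\mathcal D$ of frequencies, let $\mathcal O_{\mathcal D}$ consist of
$$
X(1),\qquad \int_0^1\Phi(X(t))\,dt,\qquad \frac1d\sum_{j=0}^{d-1}\Phi(X(j/d))\quad(d\in\mathcal D).
$$
Each test statistic in [7], including its centering and normalization, is a function of $\mathcal O_{\mathcal D}$ with $|\mathcal D|\le2$.

**Theorem 1.5.** *Let $H\in(0,1)$, and let $\mathcal D\subset\{1,\dots,n\}$ have $K\ge1$ elements. Every test $\phi=\phi(\mathcal O_{\mathcal D})\in[0,1]$ satisfies*
$$
|\mathbf E_r\phi-\mathbf E_0\phi|\le C_H|r|\sqrt{K\log(2K)(\log n)^3}+C_H/n .
$$

### 1.3 Hypothesis testing

For a test $\phi=\phi(T)\in[0,1]$, the Cauchy–Schwarz inequality gives $|\partial_r\mathbf E_r\phi|\le\sqrt{\mathcal I(r)}$. In the setting of Theorem 1.1, it follows that
$$
|\mathbf E_r\phi-\mathbf E_0\phi|\le C_H|r|\sqrt{K\log(2K)(\log n)^3}. \tag{1.3}
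$$
We integrate when $|r|\le1/2$; for larger $|r|$ the bound is trivial once $C_H$ is large enough.

**Corollary 1.6.** *In the setting of Theorem 1.1, take any designs of dimensions $K_n$, and test $r=0$ against $r=r_n$.*

1. *If $r_n^2K_n(\log n)^4\to0$, then power minus size tends to zero for all tests based on $T$.*
2. *If $r_n^2K_n\to\infty$, there are tests based on $T$ whose size tends to zero and whose power tends to one.*

*Proof.* Part 1 follows from (1.3), since $K_n\le n$. For Part 2, choose a basis of $\mathcal W$ that is orthonormal for $\mathsf R$. The sums $\sum_iw_ix_i$ are then $K_n$ independent $\mathcal N(0,\Sigma_r)$ pairs. The sum of their coordinate products has mean $rK_n$ and variance at most $2K_n$. Apply Chebyshev's inequality. ∎

Suppose, for example, that the paths are recorded at the times $i/n$. The full record detects every $|r_n|\gg n^{-1/2}$. The correlations $\rho_d$ that can be computed from it are those with $d\mid n$. By Theorem 1.1, the corresponding moments and the endpoint have effective sample size between $\tau(n)$ and $C_H\tau(n)(\log n)^4$, where $\tau(n)=n^{o(1)}$ is the number of divisors of $n$. No test based on them has nontrivial limiting power against $r_n=n^{-\gamma}$, however small $\gamma>0$ is. By Theorem 1.5, this remains true if $\rho$ is also known.

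## 2 Results on Gaussian vectors

This section proves Theorem 1.3. We first bound the information in a slightly noisy version of $T$, and then remove the noise. Constants $C$ depend only on $a$ and may change from line to line.

### 2.1 Representation of the information

Replacing every $x_i$ by $\Sigma_r^{-1/2}x_i$ does not change the $\sigma$-field generated by $T$. We may therefore assume that the two coordinate series are $\mathsf R^{1/2}\xi_1$ and $\mathsf R^{1/2}\xi_2$, where $\xi=(\xi_1,\xi_2)$ is standard Gaussian in $(\mathbb R^p)^2$.

Let $A_r=\Sigma_r^{-1/2}(\partial_r\Sigma_r)\Sigma_r^{-1/2}$, $A=A_r/\|A_r\|_{\rm HS}$, and $\mathbf A=A\otimes I_p$. Then $\mathcal I_1(r)=\frac12\|A_r\|_{\rm HS}^2$ and $S_r=\frac12\|A_r\|_{\rm HS}S$, where
$$
S=\langle\xi,\mathbf A\xi\rangle-p\operatorname{tr}A.
$$
Thus
$$
N_{\rm eff}=\tfrac12\|\mathbf E[S\mid T]\|_2^2. \tag{2.1}
$$
We have $\|\mathbf A\|\le1$ and $\|S\|_4\le C\sqrt n$. A projection of $\mathbb R^p$ will act on both components of $(\mathbb R^p)^2$, so that it commutes with $\mathbf A$.

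The linear part of $T$ determines the projection of $\xi$ on the $K$-dimensional space $\mathsf R^{1/2}\mathcal W$. The conditional expectation of $S$ given that projection has variance $2K$. This proves $N_{\rm eff}\ge K$.

Let $\mathcal E=\mathbb R^2\oplus\mathrm{Sym}_2$ be the five-dimensional Euclidean space in which $\Phi$ takes values. Let $w(i)\in\mathbb R^K$ list the $i$th entries of the basis vectors of $\mathcal W$, so that $T=\sum_iw(i)\otimes\Phi(x_i)\in\mathcal E^K$. For $c\in\mathcal E^K$, write $c(i)=\sum_lw(i)_lc_l=(g_i,h_i)$. Then
$$
\nabla_{x_i}\langle c,T\rangle=g_i+h_ix_i. \tag{2.2}
$$

### 2.2 Concentration of the Malliavin matrix

We use the noncommutative Khintchine inequality [15, Section 9.8] in the following form. If $\Xi$ is a centered $k\times k$ matrix with jointly Gaussian entries and $q\ge\max(2,\log k)$, then
$$
(\mathbf E\|\Xi\|^q)^{1/q}\le C\sqrt q\,\max\big(\|\mathbf E\,\Xi\Xi^{\mathrm T}\|,\|\mathbf E\,\Xi^{\mathrm T}\Xi\|\big)^{1/2}. \tag{2.3}
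$$

**Lemma 2.1.** *Let $B_1,\dots,B_k$ be matrices of a common, possibly rectangular, size, and put $B_c=\sum_jc_jB_j$. Suppose that*
$$
\|B_c\|_{\rm HS}\le|c|\ \text{ for all }c,\qquad \sum_jB_jB_j^{\mathrm T}\preceq\varepsilon I,\qquad \sum_jB_j^{\mathrm T}B_j\preceq\varepsilon I. \tag{2.4}
$$
*Let $z$ be standard Gaussian, and let $G=G(z)$ have columns $B_jz$. If $\max(2,\log k)\le q\le1/\varepsilon$, then*
$$
\big(\mathbf E\|G^{\mathrm T}G-\mathbf EG^{\mathrm T}G\|^q\big)^{1/q}\le C\sqrt{q\varepsilon},
$$
*with an absolute constant $C$.*

*Proof.* Fix $k,q,\varepsilon$. Let $\mu$ be the supremum of $(\mathbf E\|G\|^{2q})^{1/(2q)}$ over all families satisfying (2.4), of all sizes. It is finite, because $\mathbf E\|G\|_{\rm HS}^2\le k$ and Gaussian moments are comparable.

Let $z'$ be an independent copy of $z$. By Jensen's inequality and the rotation $(z,z')\mapsto(z+z',z-z')/\sqrt2$, the quantity to be bounded is at most $2(\mathbf E\|\Xi\|^q)^{1/q}$, where $\Xi=G(z)^{\mathrm T}G(z')$. Given $z$, this matrix is centered Gaussian, and
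$$
\|\mathbf E[\Xi\Xi^{\mathrm T}\mid z]\|\le\varepsilon\|G(z)\|^2,\qquad
c^{\mathrm T}\mathbf E[\Xi^{\mathrm T}\Xi\mid z]c=\sum_j|B_c^{\mathrm T}B_jz|^2=\varepsilon|\tilde B_cz|^2,
$$
where $\tilde B_lz=\varepsilon^{-1/2}(B_l^{\mathrm T}B_jz)_{j\le k}$.

The family $(\tilde B_l)$ again satisfies (2.4). Indeed,
$$
\|\tilde B_c\|_{\rm HS}^2=\varepsilon^{-1}\sum_j\|B_j^{\mathrm T}B_c\|_{\rm HS}^2\le|c|^2,\qquad
\sum_l|\tilde B_lz|^2\le\sum_j|B_jz|^2\le\varepsilon|z|^2,
$$
and, for $u=(u_j)_{j\le k}$,
$$
\sum_l|\tilde B_l^{\mathrm T}u|^2=\varepsilon^{-1}\sum_l\Big|\sum_jB_j^{\mathrm T}B_lu_j\Big|^2\le\sum_{l,j}|B_lu_j|^2\le\varepsilon|u|^2.
$$
Hence (2.3) bounds the quantity in the lemma by $C\sqrt{q\varepsilon}\,\mu$. Since $\mathbf EG^{\mathrm T}G\preceq I$ and $q\varepsilon\le1$, this gives $\mu^2\le1+C\mu$. So $\mu$ is bounded by an absolute constant. ∎

### 2.3 The information in noisy moments

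**Proposition 2.2.** *Assume the hypotheses of Theorem 1.3. Let $P\subset\{1,\dots,p\}$ and $0<\delta\le1/n$. Let $\eta_i$ be independent standard Gaussian vectors in $\mathcal E$, independent of $\xi$, and put*
$$
T^\delta=T+\delta\sum_{i\notin P}w(i)\otimes\eta_i.
$$
*Then*
$$
\|\mathbf E[S\mid T^\delta]\|_2^2\le C\Theta\big(|P|+K\log n\,\log(1/\delta)\big).
$$

*Proof.* **Step 1: normalization.** Choose an orthonormal basis $(\tilde w^l)$ of $\{w\mathbf 1_{P^c}:w\in\mathcal W\}$, and put
$$
F=\delta^{-1}\Big(\sum_i\tilde w^l_i\Phi(x_i)\Big)_l\in\mathbb R^k,\qquad k\le5K.
$$
Then $T^\delta$ is a function of $(x_i)_{i\in P}$ and $F+\eta$, where $\eta$ is standard Gaussian in $\mathbb R^k$ and independent of $\xi$. Moreover, $\mathbf E\|\nabla_\xi F\|_{\rm HS}^2\le n^C\delta^{-2}\le\delta^{-C}$. If $k=0$, the left side of the proposition is at most $2|P|$, so assume $k\ge1$. Set $\varepsilon=\kappa/\log n$, with $\kappa>0$ a sufficiently small absolute constant.

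**Step 2: sequential conditioning.** We construct decreasing projections $\Pi_t$ of $\mathbb R^p$, of corank $m_t$, and reveal $(I-\Pi_t)\xi$ at stage $t$. Let $\mathcal F_t$ denote the information revealed by then. We take $\ker\Pi_0$ to be the span of the columns of $\mathsf R^{1/2}$ indexed by $P$, so that $\mathcal F_0=\sigma(x_i:i\in P)$. Each $\Pi_{t+1}$ will be $\mathcal F_t$-measurable. By induction, given $\mathcal F_t$, the vector $z=\Pi_t\xi$ is standard Gaussian in $(\operatorname{ran}\Pi_t)^2$.

On this space write
$$
F_j=\text{const}+\langle L_j,z\rangle+\tfrac12\langle z,B_jz\rangle,
$$
with $\mathcal F_t$-measurable coefficients and symmetric $B_j$. Let $L$ have columns $L_j$, and let $G=\Pi_t\nabla_\xi F$, whose columns are $L_j+B_jz$. Define
$$
M_t=I+(\operatorname{tr}B_jB_l)_{j,l},\qquad
\tilde M_t=M_t+L^{\mathrm T}L=I+\mathbf E[G^{\mathrm T}G\mid\mathcal F_t].
$$
For a unit vector $e\in(\operatorname{ran}\Pi_t)^2$, put $D(e)=(\langle B_je,B_le\rangle)_{j,l}$. We stop at the first stage $t_*$ at which
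$$
\sup_e\operatorname{tr}(M_t^{-1}D(e))\le\varepsilon\qquad\text{and}\qquad\|LM_t^{-1/2}\|\le1/8. \tag{2.5}
$$

If the first condition fails, choose $e$ attaining the supremum. If only the second fails, choose a top left singular vector $e$ of $LM_t^{-1/2}$. Obtain $\Pi_{t+1}$ by adding the two components of $e$ to the kernel. The rank falls by one or two, so $t_*\le p$. Since $\Pi_{t+1}\preceq I-ee^{\mathrm T}$,
$$
M_{t+1}\preceq M_t-D(e),\qquad
\mathbf E[\tilde M_{t+1}\mid\mathcal F_t]\preceq\tilde M_t-L^{\mathrm T}ee^{\mathrm T}L.
$$

Consider the potential $\Psi_t=\log\det M_t+\log\det\tilde M_t\ge0$. By concavity of $\log\det$, neither term increases in conditional expectation. In the first case, the first term decreases by at least $\operatorname{tr}(M_t^{-1}D(e))>\varepsilon$. In the second case, the second term decreases in conditional expectation by at least $\log(1+1/64)>\varepsilon$. Therefore
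$$
\varepsilon\,\mathbf Et_*\le\mathbf E\Psi_0\le2k\log(1+\delta^{-C}).
$$
Writing $m=m_{t_*}$ and $\mathcal F=\mathcal F_{t_*}$, we obtain
$$
\mathbf Em\le|P|+CK\log n\,\log(1/\delta). \tag{2.6}
$$

The martingale $\mathbf E[S\mid\mathcal F_t]$ starts with variance $2|P|$, and its increments have conditional variance $2(m_{t+1}-m_t)$. Hence
$$
\|\mathbf E[S\mid\mathcal F]\|_2^2=2\,\mathbf Em. \tag{2.7}
$$
The remaining part of $S$ is $S'=\langle z,\mathbf Az\rangle-(p-m)\operatorname{tr}A$.

**Step 3: integration by parts.** In this step and the next, expectations are conditional on $\mathcal F$. Put $M=M_{t_*}$ and $\hat F=M^{-1/2}(F+\eta)$. From now on, $L$, $B_j$ and $G$ refer to $M^{-1/2}F$. Write $G=L+G_0(z)$, where $G_0(z)$ has columns $B_jz$. By (2.5), $\|L\|\le1/8$ and the $B_j$ satisfy (2.4). Also $\mathbf EG_0^{\mathrm T}G_0+M^{-1}=I$.

Let $\Delta=\|G_0^{\mathrm T}G_0-\mathbf EG_0^{\mathrm T}G_0\|$. Lemma 2.1 with $q=3\log n$ and Markov's inequality give $\mathbf P(\Delta\ge1/4)\le n^{-2}$, provided $\kappa$ is small. Define the cutoff
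$$
\chi=\min\{1,(2-4\Delta)_+\}.
$$
Since $\|G_0(u)\|\le\sqrt\varepsilon|u|$ for every $u$, and $\|G_0(z)\|^2\le3/2$ on $\{\Delta\le1/2\}$, we have $|\nabla\chi|\le C$.

The gradient of $\hat F$ in $(z,\eta)$ is the matrix $\hat G$ obtained by stacking $G$ over $M^{-1/2}$. On $\{\Delta\le1/2\}$ its singular values lie between $2^{-1/2}-1/8$ and $(3/2)^{1/2}+1/8$, hence in $[1/2,2]$. Put
$$
\Gamma=\hat G^{\mathrm T}\hat G,\qquad y=G^{\mathrm T}\mathbf Az,\qquad c=\Gamma^{-1}y,\qquad v=\chi\hat Gc.
$$

Let $\nabla^*v=\langle(z,\eta),v\rangle-\operatorname{div}v$ be the Gaussian divergence. It is adjoint to the gradient and satisfies [13, Proposition 1.3.1]
$$
\mathbf E(\nabla^*v)^2\le\mathbf E|v|^2+\mathbf E\|Dv\|_{\rm HS}^2. \tag{2.8}
$$
The fields $v$ and $(\chi\mathbf Az,0)$ have the same image $\chi y$ under $\hat G^{\mathrm T}$. Integration by parts against smooth functions of $\hat F$ shows that their divergences have the same conditional expectation given $\hat F$. The second divergence is $\chi S'-\langle\nabla\chi,\mathbf Az\rangle$. Thus
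$$
\mathbf E[S'\mid\hat F]=\mathbf E\big[\nabla^*v+(1-\chi)S'+\langle\nabla\chi,\mathbf Az\rangle\bigm|\hat F\big]. \tag{2.9}
$$
The last two terms have $L^4$ norm at most $C\sqrt n$ and vanish on $\{\Delta<1/4\}$. By Hölder's inequality, their $L^2$ norms are at most $C$.

**Step 4: the size of the divergence.** The derivative of $\hat Gc$ in a $z$-direction $u$ is
$$
(B_cu,0)+\hat G\Gamma^{-1}\big\{G_0(u)^{\mathrm T}(\mathbf Az-Gc)+G^{\mathrm T}(\mathbf Au-B_cu)\big\}.
$$
For fixed $x$, the map $u\mapsto G_0(u)^{\mathrm T}x$ has squared Hilbert–Schmidt norm $\sum_j|B_jx|^2\le\varepsilon|x|^2$. On $\{\Delta\le1/2\}$ we have $\|B_c\|_{\rm HS}\le|c|\le4|y|$ and $\|G\|_{\rm HS}^2\le4k$. Consequently,
$$
|v|^2+\|Dv\|_{\rm HS}^2\le C\Big(|y|^2+k+\sum_j|B_j\mathbf Az|^2\Big).
$$
The last sum has expectation at most $k$.

Each coordinate $y_j=\langle L_j+B_jz,\mathbf Az\rangle$ has variance at most $|L_j|^2+2\|B_j\|_{\rm HS}^2\le3$. For a unit vector $\omega\in\mathbb R^k$, we have $\langle\omega,\mathbf Ey\rangle=\operatorname{tr}(B_\omega\mathbf A)$. Each of the four blocks of $B_\omega$ has the form $\Pi_{t_*}Q_w\Pi_{t_*}$ with $w\in\mathcal W$, because the entries of $w$ on $P$ do not affect this compression. By (1.2) and $\|A\|_{\rm HS}=1$,
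$$
|\operatorname{tr}(B_\omega\mathbf A)|^2\le\Theta(m+1)\|B_\omega\|_{\rm HS}^2\le\Theta(m+1).
$$
Hence $\mathbf E|y|^2\le3k+\Theta(m+1)$. By (2.8) and (2.9),
$$
\mathbf E(\mathbf E[S'\mid\hat F])^2\le C\big(k+\Theta(m+1)\big).
$$

Finally, average over $\mathcal F$ and use (2.6) and (2.7). The proposition follows because $T^\delta$ is measurable with respect to $\mathcal F$ and $\hat F$. ∎

### 2.4 Removal of the noise: Proof of Theorem 1.3

We must show that noise of size $\delta=n^{-C\log(2K)}$ is almost invisible, uniformly in the weights. Recall that $\mathcal E$ consists of pairs $(g,h)$, with $g$ a vector and $h$ a symmetric matrix.

**Lemma 2.3.** *Suppose that, given some $\sigma$-field, $Y_1,Y_2,Y_3\in\mathbb R^2$ are independent Gaussian vectors with covariances at least $n^{-a}I$. Suppose that $\mathbf E|Y_j|^2\le2n^a$. There is $b=b(a)$ such that, with probability at least $1-n^{-16}$,*
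$$
\sum_{j=1}^3|g+hY_j|^2\ge3n^{-2b}|(g,h)|^2\qquad\text{for all }(g,h)\in\mathcal E.
$$

*Proof.* It suffices to bound below the least singular value of the $3\times3$ matrix with columns $(1,Y_j)$. Its absolute determinant is $|Y_2-Y_1|$ times the distance of $Y_3$ from the line through $Y_1$ and $Y_2$. Each factor is less than $s$ with probability at most $sn^{a/2}$. By Markov's inequality, the norm of the matrix is at most $n^C$ outside an event of probability $n^{-17}$. Take $s=n^{-17-a}$, and use that the least singular value is at least the absolute determinant divided by the squared norm. ∎

The next lemma says that, outside a small deterministic set of indices, the gradient (2.2) controls all five coordinates of $c(i)$.

**Lemma 2.4.** *There are a deterministic set $P$ with $|P|\le CK\log(2K)$ and a number $1\le\Lambda\le n^{C\log(2K)}$ such that, with probability at least $1-Cn^{-4}$,*
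$$
\sum_{i\notin P}|c(i)|^2\le\Lambda^2|\nabla_x\langle c,T\rangle|^2\qquad\text{for all }c\in\mathcal E^K.
$$

*Proof.* Put $U_0=\{1,\dots,p\}$. Given $U_{j-1}$, choose $P_j\subset U_{j-1}$ such that $(w(i))_{i\in P_j}$ is a basis of maximal volume for the span of $(w(i))_{i\in U_{j-1}}$. Put $U_j=U_{j-1}\setminus P_j$. By Cramer's rule, each $w(i)$ with $i\in U_j$ is a combination of this basis with coefficients in $[-1,1]$. Hence there is a linear map $E_j$ with
$$
c|_{U_j}=E_j(c|_{P_j})\ \text{ for all }c,\qquad\|E_j\|\le n,
$$
where $c|_U=(c(i))_{i\in U}$.

We construct subspaces $Z_j\subset\mathcal E^{U_j}$, measurable with respect to $\mathcal G_j=\sigma(x_i:i\notin U_j)$, such that with probability at least $1-2jn^{-5}$,
$$
\dim Z_j\le5K(2/3)^j,\qquad
\operatorname{dist}(c|_{U_j},Z_j)\le\Lambda_j|\nabla_x\langle c,T\rangle|\ \text{ for all }c. \tag{2.10}
$$
Start with $Z_0=\{c|_{U_0}:c\in\mathcal E^K\}$ and $\Lambda_0=1$.

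At stage $j$, let $Z$ be the restriction of $Z_{j-1}$ to $P_j$. Define $J$ on $\mathcal E^{P_j}$ by $J(g_i,h_i)_i=(g_i+h_ix_i)_i$. Let $Z'\subset Z$ be spanned by the right singular vectors of $J|_Z$ with singular values less than $n^{-b}$, where $b$ comes from Lemma 2.3. Put $Z_j=E_jZ'$.

We claim that $\mathbf P(\dim Z'>\frac23\dim Z)\le n^{-5}$. Take three copies of $(x_i)_{i\in P_j}$ that are conditionally independent given $\mathcal G_{j-1}$. If the event occurs for all three, the three spaces $Z'$ share a unit vector $\gamma$. The three maps then satisfy $\sum_{l=1}^3|J^{(l)}\gamma|^2<3n^{-2b}$. So the conclusion of Lemma 2.3 fails at some $i\in P_j$, which has probability at most $n^{-15}$. By Jensen's inequality, the probability that the event occurs for all three copies is at least the cube of its probability for one. This proves the claim.

Enlarging $b$ at the outset, we also have $\|J\|\le n^b$ with probability at least $1-n^{-5}$. Decompose
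$$
c|_{P_j}=\gamma_0+\gamma_1+\gamma_2,\qquad \gamma_0\in Z',\quad\gamma_1\in Z\ominus Z',\quad\gamma_2\perp Z.
$$
The vectors $J\gamma_0$ and $J\gamma_1$ are orthogonal, so (2.2) gives
$$
n^{-b}|\gamma_1|\le|J(\gamma_0+\gamma_1)|\le|\nabla_x\langle c,T\rangle|+n^b|\gamma_2|.
$$
By induction, $|\gamma_2|\le\Lambda_{j-1}|\nabla_x\langle c,T\rangle|$. This proves (2.10) with $\Lambda_j=n\big(n^b+(n^{2b}+1)\Lambda_{j-1}\big)$.

For $j=\lfloor\log_{3/2}(5K)\rfloor+1$, (2.10) forces $Z_j=\{0\}$. Take $P=P_1\cup\dots\cup P_j$ and $\Lambda=\Lambda_j$. ∎

Lemma 2.4 gives a small vector field that produces a prescribed shift of $T$. It gives no pointwise bound on the derivatives of that field. We control them through their algebraic degree.

**Lemma 2.5.** *Let $F:\mathbb R^d\to\mathbb R^k$ be a polynomial map of degree at most two, such that each matrix $\partial_lDF$ has rank at most five. Fix $y\in\mathbb R^k$, and put $\theta(x)=\inf\{|u|:DF(x)u=y\}$, with $\inf\emptyset=\infty$. For every Schwartz function $\psi$, measurable $f$ with $|f|\le1$, and $s>0$,*
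$$
\Big|\int\big(f(F+y)-f(F)\big)\psi\,dx\Big|\le2\int\min(1,\theta^2/s^2)|\psi|\,dx+Cs\sum_{l=1}^d\|\partial_l\psi\|_{L^1},
$$
*with an absolute constant $C$.*

*Proof.* We may assume $y\ne0$. The ranks of $DF$ and $[DF,y]$ are constant outside a null set. If these ranks differ, then $\theta=\infty$ almost everywhere and the bound is trivial.

Otherwise, select a maximal family $D_0(x)$ of rows of $DF(x)$ that are independent almost everywhere. Let $y_0$ consist of the corresponding entries of $y$. Almost everywhere, the solution $u(x)$ of least norm is determined by the invertible square system
$$
u-D_0^{\mathrm T}\lambda=0,\qquad D_0u=y_0.
$$
Along a line parallel to a coordinate axis, the matrix of this system is affine, with slope of rank at most ten. By Cramer's rule, on almost every such line the coordinates of $u$ are ratios of polynomials of degree at most ten, with a common denominator.

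Put $\chi=(1-|u|^2/s^2)_+$. On such a line, $\chi u_l$ extends to a continuous function bounded by $s$. It is piecewise equal either to zero or to one rational function of degree at most thirty. It therefore has a bounded number of intervals of monotonicity, is absolutely continuous, and has total variation at most $Cs$. On each line in direction $l$ we also have $\sup|\psi|\le\int|\partial_l\psi|\,dx_l$. Thus
$$
\|\partial_l(\chi u_l\psi)\|_{L^1}\le Cs\|\partial_l\psi\|_{L^1}.
$$

The left side of the lemma is the integral of $f$ against a finite signed measure, so it suffices to treat smooth compactly supported $f$. For such $f$,
$$
\frac d{dt}\int f(F+ty)\chi\psi\,dx=-\int f(F+ty)\operatorname{div}(\chi\psi u)\,dx .
$$
Integrate over $0\le t\le1$, and add the contribution of $1-\chi=\min(1,\theta^2/s^2)$. ∎

*Proof of Theorem 1.3.* Take $P$ and $\Lambda$ from Lemma 2.4, and let $\pi$ be the density of $(x_i)_{i\le p}$. By the eigenvalue assumption, there is $b'=b'(a)>0$ such that $\sum_l\|\partial_l\psi\|_{L^1}\le n^{b'}$ for both $\psi=\pi$ and $\psi=S\pi$. Put
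$$
s=n^{-b'-2},\qquad\delta=n^{-3}s/\Lambda .
$$

Apply Lemma 2.5 to the map $x\mapsto T$, conditionally on the noise, with $y=T^\delta-T$. The rank condition follows from (2.2). Since $\langle y,c\rangle=\delta\sum_{i\notin P}\langle\eta_i,c(i)\rangle$, duality gives $\theta^2\le\delta^2\Lambda^2\sum_{i\notin P}|\eta_i|^2$ on the event of Lemma 2.4. Hence $\mathbf E\min(1,\theta^2/s^2)\le Cn^{-4}$. Using $\|S\|_2\le C\sqrt n$, we obtain, for $|f|\le1$,
$$
|\mathbf E[f(T^\delta)-f(T)]|\le Cn^{-2},\qquad
|\mathbf E[(f(T^\delta)-f(T))S]|\le Cn^{-1}. \tag{2.11}
$$

Write $\mathbf E[S\mid T]=f_0(T)$ and $f_1=f_0\mathbf 1_{\{|f_0|\le n\}}$. Put $\sigma^2=\mathbf Ef_1(T)^2$ and $\sigma_\delta=\|\mathbf E[S\mid T^\delta]\|_2$. Applying (2.11) to $f_1/n$ and to $f_1^2/n^2$ gives
$$
\sigma^2=\mathbf E[f_1(T)S]\le\mathbf E[f_1(T^\delta)S]+C\le\sigma_\delta(\sigma^2+C)^{1/2}+C.
$$
So $\sigma^2\le\sigma_\delta^2+C$. The truncation costs at most $\mathbf ES^4/n^2\le C$. Since $\log(1/\delta)\le C\log(2K)\log n$, Proposition 2.2 and (2.1) finish the proof. ∎

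## 3 Results on fractional Brownian motions

We now verify (1.2) for fBm with $\Theta=C\log n$. Constants in this section depend only on $H$.

Let $\mathcal H$ be the Cameron–Martin space of a scalar two-sided fBm, and let $R_t\in\mathcal H$ represent evaluation at $t$. By the spectral representation, $\mathcal H$ consists of the continuous functions $u$ with $u(0)=0$ and $u'\in\dot H^\sigma(\mathbb R)$, where $\sigma=H-1/2$. Its norm is a constant multiple of $\|u'\|_{\dot H^\sigma}$. This norm is invariant under $u\mapsto\ell^Hu(\cdot/\ell)$, and under translations of functions whose support stays in $[0,\infty)$. For functions supported in a fixed bounded interval, it is bounded by a multiple of the $C^2$ norm.

### 3.1 Decomposition into bridges

For a compact interval $I\subset[0,\infty)$, let $\mathcal H_I$ be the subspace of functions that vanish outside $I$. Let $\mathcal B_Iu$ equal $u$ minus its chord on $I$, and zero elsewhere. Thus $\mathcal B_I$ is the identity on $\mathcal H_I$.

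**Lemma 3.1.** *For every finite family of such intervals with disjoint interiors, and all $u,u_I\in\mathcal H$,*
$$
\sum_I\|\mathcal B_Iu\|_{\mathcal H}^2\le C\|u\|_{\mathcal H}^2,\qquad
\Big\|\sum_I\mathcal B_Iu_I\Big\|_{\mathcal H}^2\le C\sum_I\|u_I\|_{\mathcal H}^2.
$$

*Proof.* On derivatives, $\mathcal B_I$ acts as $\mathcal P_If=(f-|I|^{-1}\int_If)\mathbf 1_I$. These are mutually orthogonal projections in $L^2$, which settles the case $\sigma=0$.

For $0<\sigma<1/2$, the squared $\dot H^\sigma$ norm is a multiple of
$$
\iint|f(x)-f(y)|^2|x-y|^{-1-2\sigma}\,dx\,dy.
$$
Extension by zero is bounded from $H^\sigma(0,1)$ to $H^\sigma(\mathbb R)$ in this range [12, Chapter 1, Theorem 11.4]. With the Poincaré inequality and scaling, this bounds $\|\mathcal P_If\|_{\dot H^\sigma}^2$ by $C$ times the same integral over $I\times I$. Summing gives the first estimate.

For functions $f_I$ supported in the respective intervals, at most two terms of $\sum_I(f_I(x)-f_I(y))$ are nonzero, almost everywhere. Hence $\|\sum f_I\|_{\dot H^\sigma}^2\le2\sum\|f_I\|_{\dot H^\sigma}^2$. Combined with the first estimate for a single interval, this gives the second.

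The maps $f\mapsto(\mathcal P_If)_I$ and $(f_I)_I\mapsto\sum\mathcal P_If_I$ are adjoint for the $L^2$ pairing. Both estimates for $-1/2<\sigma<0$ follow by duality and density. ∎

Fix weights $w$, and put $Q=\sum_iw_iR_{t_i}\otimes R_{t_i}$, so that
$$
\langle u,Qv\rangle=\sum_iw_iu(t_i)v(t_i).
$$
Let $\nu(I)$ be the Hilbert–Schmidt norm of the compression of $Q$ to $\mathcal H_I$. By the first estimate of Lemma 3.1, for intervals with disjoint interiors,
$$
\Big\|\sum_I\mathcal B_I^*Q\mathcal B_I\Big\|_{\rm HS}^2\le C\sum_I\nu(I)^2. \tag{3.1}
$$

The variance of $X_1(x)-xX_1(1)$ for $0\le x\le1$ is
$$
\beta(x)=(1-x)x^{2H}+x(1-x)\big((1-x)^{2H-1}-1\big).
$$
It is symmetric about $1/2$. The triangle inequality gives $\sqrt{\beta(x)}\ge x^H-x$. The second summand in the formula is $x^2$ times a smooth function on $[0,1/2]$. Therefore, for $0<x\le1/2$,
$$
\beta(x)\ge C^{-1}x^{2H},\qquad|\beta^{(l)}(x)|\le Cx^{2H-l}\quad(l=0,1,2). \tag{3.2}
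$$
By self-similarity and stationarity of increments, for $I=[s,s+\ell]$,
$$
\operatorname{tr}(\mathcal B_I^*Q\mathcal B_I)=\sum_{t_i\in I}w_i\,\ell^{2H}\beta\big((t_i-s)/\ell\big). \tag{3.3}
$$

### 3.2 The trace inequality: Proof of Theorem 1.1

Assume (1.1), and add the auxiliary point $t_{p+1}=2$, which carries no weight.

**Lemma 3.2.** *If the endpoints of $I$ belong to $\{t_0,\dots,t_{p+1}\}$, then*
$$
|\operatorname{tr}(\mathcal B_I^*Q\mathcal B_I)|\le C\sqrt{\log n}\;\nu(I).
$$

*Proof.* Put $y_j=2^{j-1}$ for $j\le0$ and $y_j=1-2^{-j-1}$ for $j\ge0$. Choose smooth functions $\chi_j$, supported in $[y_{j-1},y_{j+1}]$, such that $\sum_j\chi_j^2=1$ on $(0,1)$ and $|\chi_j^{(l)}|\le C2^{l|j|}$ for $l\le2$. With $I=[s,s+\ell]$, define
$$
u_j(t)=\ell^H(\chi_j\sqrt\beta)\big((t-s)/\ell\big).
$$
By (3.2) and scaling, $\|u_j\|_{\mathcal H}\le C$. Applying Lemma 3.1 to even and odd $j$ separately shows that $(a_j)\mapsto\sum a_ju_j$ is bounded from $\ell^2(\mathbb Z)$ to $\mathcal H_I$. Hence
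$$
\sum_j\langle u_j,Qu_j\rangle^2\le C\nu(I)^2.
$$
By (3.3), the trace equals $\sum_j\langle u_j,Qu_j\rangle$. Sampling times interior to $I$ are at least $1/n$ from its endpoints, and $\ell\le2$. So at most $C\log n$ terms are nonzero, and the Cauchy–Schwarz inequality concludes. ∎

**Proposition 3.3.** *For every $w\in\mathbb R^p$ and every orthogonal projection $\Pi$ of $\mathcal H$ of finite corank $m$,*
$$
|\operatorname{tr}\Pi Q\Pi|\le C\sqrt{(m+1)\log n}\;\|\Pi Q\Pi\|_{\rm HS}.
$$

*Proof.* We show that the $m$ linear constraints defining $\Pi$ can be traded for $O(m+1)$ point constraints. Put $e=\|\Pi Q\Pi\|_{\rm HS}$, which we may assume positive, and $\alpha=e/\sqrt{m+1}$.

Start from $s_0=0$. Let $s_l$ be the largest $t_i$ for which $\nu([s_{l-1},t_i])\le\alpha$. The first point after $s_{l-1}$ qualifies, since the corresponding interval has no interior sampling time. The construction therefore reaches $s_d=2$ for some $d$. The intervals $I_l=[s_{l-1},s_l]$ satisfy
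$$
\nu(I_l)\le\alpha\quad(l\le d),\qquad\nu(I_l\cup I_{l+1})>\alpha\quad(l<d).
$$

Consider the $\lfloor d/2\rfloor$ intervals $I_l'=I_{2l-1}\cup I_{2l}$. The summation map $V:\bigoplus_l\mathcal H_{I_l'}\to\mathcal H$ has norm at most $C$, by Lemma 3.1. Functions from different summands have zero pointwise product. So $V^*QV$ is block diagonal, and each block has Hilbert–Schmidt norm greater than $\alpha$.

This operator differs by an operator of rank at most $2m$ from $V^*\Pi Q\Pi V$, whose Hilbert–Schmidt norm is at most $Ce$. Its $2m$ largest singular values belong to at most $2m$ blocks. The Eckart–Young theorem on best low-rank approximation gives
$$
(\lfloor d/2\rfloor-2m)\alpha^2\le Ce^2.
$$
Thus $d\le C(m+1)$.

Let $\tilde Q=\sum_l\mathcal B_{I_l}^*Q\mathcal B_{I_l}$. By (3.1) and Lemma 3.2,
$$
\|\tilde Q\|_{\rm HS}\le C\sqrt d\,\alpha\le Ce,\qquad
|\operatorname{tr}\tilde Q|\le Cd\,\alpha\sqrt{\log n}\le C\sqrt{(m+1)\log n}\;e.
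$$
The forms $\Pi Q\Pi$ and $\tilde Q$ agree on
$$
\{u\in\operatorname{ran}\Pi:u(s_1)=\dots=u(s_d)=0\},
$$
which has codimension at most $m+d$. Compression to a subspace of codimension $j$ changes the trace of an operator by at most $\sqrt j$ times its Hilbert–Schmidt norm. The two traces therefore differ by at most $C\sqrt{m+d}\;e$, which proves the proposition. ∎

*Proof of Theorem 1.1.* Send the $i$th column of $\mathsf R^{1/2}$ to $R_{t_i}$. This defines an isometry of $\mathbb R^p$ into $\mathcal H$ that carries $Q_w$ to $Q$. Extend projections of $\mathbb R^p$ by the identity on the orthogonal complement of the image. Proposition 3.3 then gives (1.2) with $\Theta=C\log n$.

It remains to check the eigenvalues. We have $\|\mathsf R\|\le\operatorname{tr}\mathsf R\le n$. A smooth bump of height one and width $1/n$, centered at $t_i$, has squared norm $Cn^{2H}$ and vanishes at all other sampling times. Hence
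$$
w^{\mathrm T}\mathsf Rw=\sup_{\|u\|_{\mathcal H}\le1}\Big(\sum_iw_iu(t_i)\Big)^2\ge C^{-1}n^{-2H}\max_iw_i^2\ge C^{-1}n^{-3}|w|^2 .
$$
Theorem 1.3 applies, with $a$ depending only on $H$. ∎

### 3.3 Geometric designs: Proof of Theorem 1.2

The construction uses the stationarity of a normalized self-similar process in logarithmic time, which goes back to Lamperti [11]. Put
$$
d=\lfloor K/3\rfloor,\qquad J=\lfloor\log_2(n/d)\rfloor\ge1,\qquad\ell=2^J/n,
$$
and let $I_l=[(l-1)\ell,l\ell]$ for $1\le l\le d$. Let $w^l$ give weight $(2^{-j}\ell)^{-2H}$ to the sampling time $(l-1+2^{-j})\ell$, for $1\le j\le J$, and zero weight elsewhere.

Choose a design of dimension $K$ that contains, for each $l$, the vectors $w^l$ and $(t_iw^l_i)_i$ and the indicator of the right endpoint of $I_l$. Its moments determine the chord of $X$ on each $I_l$. Expanding the products shows that they also determine
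$$
\mathcal Y=\sum_{l,i}w_i^l\,(\mathcal B_{I_l}X)(t_i)\,(\mathcal B_{I_l}X)(t_i)^{\mathrm T}.
$$

Take $w=\sum_lw^l$ and $\tilde Q=\sum_l\mathcal B_{I_l}^*Q\mathcal B_{I_l}$. By (3.2) and (3.3), $\operatorname{tr}\tilde Q\ge dJ/C$. For $0<x\le1$,
$$
0\le\operatorname{Corr}(X_1(x),X_1(1))=\frac{1+x^{2H}-(1-x)^{2H}}{2x^H}\le C(x^H+x^{1-H}).
$$
By translation invariance and self-similarity,
$$
\nu(I_l)^2=\nu(I_1)^2\le\sum_{j,j'=1}^J\operatorname{Corr}\big(X_1(2^{-j}),X_1(2^{-j'})\big)^2\le CJ.
$$
Thus (3.1) gives $\|\tilde Q\|_{\rm HS}^2\le CdJ$.

After the normalization of Section 2.1, the statistic $\operatorname{tr}(A\mathcal Y)$ has variance $2\|\tilde Q\|_{\rm HS}^2$, and its covariance with $S$ is $2\operatorname{tr}\tilde Q$. By (2.1) and the Cauchy–Schwarz inequality,
$$
N_{\rm eff}\ge\frac{(\operatorname{tr}\tilde Q)^2}{\|\tilde Q\|_{\rm HS}^2}\ge\frac{dJ}{C}\ge C_H^{-1}K\log(2n/K).\qquad∎
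$$

### 3.4 Integrals of the paths: Proof of Theorem 1.5

We may assume $|r|\le1/2$. We show that the integral in $\mathcal O_{\mathcal D}$ can be replaced by a Riemann sum with polynomially many terms, at a cost $C/n$ in total variation.

Fix a smooth $\varphi\ge0$, supported in $(0,1/3)$, with $\|\varphi\|_{\mathcal H}=1/3$. Put $\varphi_j(t)=n^{-H}\varphi(nt-(j-1)/3)$ for $j=1,2,3$. Since $\sum_j\|\varphi_j\|_{\mathcal H}^2=1/3$ and $\Sigma_r\succeq I/2$, we can realize $X$ as
$$
X=X'+\sum_{j=1}^3\varphi_j\zeta_j,
$$
where the $\zeta_j$ are independent standard Gaussian vectors in $\mathbb R^2$, independent of the Gaussian process $X'$. The $\varphi_j$ have disjoint supports in $(0,1/n)$. So all components of $\mathcal O_{\mathcal D}$ except the integral are functions of $X'$.

Let $\lambda$ be either Lebesgue measure on $[0,1]$ or the uniform probability $\lambda_N$ on $\{1/N,\dots,1\}$, with $N\ge Cn$. Regard $F_\lambda=\int\Phi(X)\,d\lambda$ as a quadratic function of $(\zeta_j)$. Then
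$$
\nabla_{\zeta_j}\langle(g,h),F_\lambda\rangle=\alpha_j(g+hY_j),\qquad
\alpha_j=\int\varphi_j\,d\lambda,\qquad Y_j=\alpha_j^{-1}\int\varphi_jX\,d\lambda .
$$
We have $\alpha_j\ge C^{-1}n^{-2}$ and $\mathbf E|Y_j|^2\le2$. Given $X'$, the $Y_j$ are independent isotropic Gaussian vectors, with standard deviations $\alpha_j^{-1}\int\varphi_j^2\,d\lambda\ge\alpha_j$.

By Lemma 2.3, with probability at least $1-1/n$, the quantity $\theta$ of Lemma 2.5 satisfies $\theta\le n^{C_1}|y|$ for every $y\in\mathcal E$. Here $C_1$ does not depend on $\lambda$. Let $\eta$ be an independent standard Gaussian vector in $\mathcal E$, and put $\delta=n^{-C_1-2}$. Apply Lemma 2.5 given $(X',\eta)$, with $s=1/n$; its rank condition holds because $\dim\mathcal E=5$. We obtain
$$
d_{\rm TV}\big((X',F_\lambda),(X',F_\lambda+\delta\eta)\big)\le C/n
$$
for both choices of $\lambda$.

The increment variances of fBm give $\mathbf E|F_{\rm Leb}-F_{\lambda_N}|\le CN^{-H}$. By the bound for shifts of a Gaussian law, the two noisy pairs are therefore within $CN^{-H}/\delta$ in total variation. This is at most $C/n$ when $N=n^{C_2}$, for a sufficiently large integer $C_2$ depending only on $H$.

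The replacement is thus justified under both $r$ and $0$. The resulting observation is a function of the moments of a design of dimension at most $K+2$. Its sampling times are fractions with denominators at most $N$, so they are at least $N^{-2}$ apart. Inequality (1.3), with $N^2$ in place of $n$, completes the proof. ∎
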